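# Finite-Sample Precision Bounds for Worst-Case Sensitivity Analysis: A Converse to the Empirical Process Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sensitivity analysis, a parameter is point identified for each value of an unidentified nuisance parameter. Inference on the identified set is usually justified by uniform convergence in the nuisance parameter. This paper proves a converse. We consider a scalar parameter defined by one bounded, smooth and strictly monotone moment condition, with a nuisance parameter in an arbitrary set. For every distribution and every sample size $n\ge2$, we determine the local minimax excess length of confidence sets for the true parameter, in the worst case over the finite sets of nuisance values that a researcher may maintain. Up to constant factors and an additive $1/n$, it equals the largest expected maximum of the sample moment over nuisance values that give nearly tied parameter values. A union of pointwise confidence intervals attains this bound. No entropy condition or Gaussian approximation is used. In the same worst-case sense, the Glivenko–Cantelli property is necessary for consistency and, when the identified set is a point, boundedness of the empirical process is necessary for root-$n$ precision.

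**Keywords:** Partial identification; Sensitivity analysis; Minimax lower bounds; Empirical processes; Generic chaining.

**JEL classification:** C12, C13, C14

## 1 Introduction

Many partially identified models become point identified once a nuisance parameter $\tau$ is fixed. Escanciano and Zhu (2012), EZ hereafter, build a general theory of inference on this observation. They treat the estimator as a process in $\tau$ and derive confidence regions from its weak convergence under Donsker conditions. They describe the common practice of taking a union of pointwise intervals as conservative. They also leave two topics open: feasible inference with an infinite-dimensional $\tau$, and efficiency.

Behind these issues lies one question. The range of a scalar parameter is described by two numbers, while the empirical process approach controls the error of an entire function of $\tau$. Could a method aimed at the two numbers avoid that cost?

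We study this question in the model

$$E_P[\psi(W,\theta,\tau)]=0,\qquad \theta\in[0,1],\quad\tau\in\mathcal T, \tag{1}$$

with $n$ i.i.d. observations from $P$. The scalar moment $\psi$ is bounded, smooth and strictly decreasing in $\theta$. The set $\mathcal T$ is arbitrary, and any nuisance function is either known or included in $\tau$. Let $\theta_P(\tau)$ solve (1).

As in the bottom-up approach of EZ, the researcher's assumptions select a set $S\subset\mathcal T$. The identified set is $\Theta_S(P):=\{\theta_P(\tau):\tau\in S\}$, and $I_S(P)$ denotes its convex hull. Write $E_n$ for the sample mean. For finite $S$, define

$$r_n(P,S):=E_P\max_{\tau\in S}\big|E_n\psi(W,\theta_P(\tau),\tau)\big|.$$

Call a nonempty finite set $S'$ *nearly tied* if the length of $I_{S'}(P)$ is at most $r_n(P,S')$. Put

$$R_n(P,S):=\sup\{r_n(P,S'):S'\subset S\text{ nearly tied}\},\qquad R_n(P):=R_n(P,\mathcal T). \tag{2}$$

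Our main result is that $R_n$ is an efficiency bound, up to constants. For every $P_0$ and $n$ there is a finite $S$ for which every valid confidence set overshoots $I_S(P)$ by a constant multiple of $R_n(P_0)$, with substantial probability, at some $P$ near $P_0$. The distributions involved are small contaminations of $P_0$. On $S$ they have almost the same curve $\theta_P(\cdot)$ and covariance kernel, and their complexity $R_n$ is at most slightly above $R_n(P_0)$. Conversely, a union of pointwise intervals overshoots on average by at most a constant multiple of $R_n(P)+1/n$, for every $P$ and every finite $S$. The constants do not depend on $\mathcal T$, $P_0$ or $n$.

The upper bound follows from standard concentration inequalities. The contribution is the lower bound. It holds for non-Donsker classes, and also when a Gaussian process with the same covariance gives the wrong polynomial rate. It is a worst-case statement over $S$, so particular sets with special structure can be easier.

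Unions of intervals go back to the intersection-union principle (Berger, 1982) and are widely used in sensitivity analysis, for example by Conley, Hansen and Rossi (2012). Bei (2024) proposes less conservative intervals for union bounds. Chernozhukov, Lee and Rosen (2013) treat intersection bounds without Donsker conditions. On efficiency, Kaido and Santos (2014) obtain asymptotic bounds for convex identified sets with regularly estimable support functions. Ties destroy regularity (Hirano and Porter, 2012), and Song (2014) develops local asymptotic minimax theory for such problems in fixed dimension. These results do not determine the attainable precision for a general nuisance set.

The closest lower bounds concern special geometries:

- Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) study particular norms of a Gaussian mean.
- Chernozhukov, Chetverikov and Kato (2019) show rate optimality of tests of many moment inequalities by reference to independent Gaussian coordinates.
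- Nemirovski (2000) and Koltchinskii and Zhilova (2021) construct hardest functionals in Euclidean Gaussian models. The latter authors note that they could not extend their lower bound to general norms.
- Blais, Ferreira Pinto and Harms (2021) relate distribution-free testing of Boolean classes to the VC dimension, with a logarithmic loss and a further shattering condition.

Two recent preprints treat related but different targets: the mean of a selected coordinate (arXiv:2612.38403) and simultaneous intervals for all coordinates (arXiv:2612.47154). We are not aware of an earlier lower bound for the endpoints that has the right order for every function class, distribution and sample size.

Our proof contaminates $P_0$ with a subsample carrying exponential weights, as in the Bayesian bootstrap of Rubin (1981). This gives a prior under which the maximizing $\tau$ is random. We then thin the prior by a branching resampling scheme, so that the maximizer falls in a much smaller set $S$. The data cannot detect the thinning, but the endpoint over $S$ is markedly larger under the thinned prior than under the original one.

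At a single scale, this is the soft covering idea of Wyner (1975), and it is close in spirit to the hard random properties of Goldreich, Goldwasser and Ron (1998). To work at all scales we use Talagrand's (1994) theorem on exponential processes, together with hypercontractivity of a Markov kernel in the sense of Ahlswede and Gács (1976).

Section 2 gives examples. Section 3 states the results, and Section 4 applies them to willingness to pay. Section 5 concludes. All proofs are in the Appendix.

## 2 Motivational Examples

**Example 1 (Willingness to Pay).** In the contingent valuation example of EZ, finitely many bids only bracket willingness to pay (WTP), and $\tau\in[0,1]$ interpolates between the bounds. Let the interpolation depend on covariates $X$. With known bid probabilities, the moment is $\phi_L(W)+\tau(X)\{\phi_U(W)-\phi_L(W)\}-\theta$, for bounded observable $\phi_L$ and $\phi_U$. Assumptions about which respondents may lie near the top of their bracket define $S$.

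**Example 2 (Unknown Selection Probabilities).** An outcome $Y\in[0,1]$ is observed in a selected sample. Let $\tau(W)\in[1/A,1]$ be proportional to the inverse selection probability, as in Aronow and Lee (2013). The population mean solves (1) with $\psi=\tau(W)(Y-\theta)$. The whole selection mechanism is the nuisance parameter.

**Example 3 (Normalizations).** EZ ask how inference can be improved when all normalizations are considered together and $\theta_{P_0}(\tau)$ does not depend on $\tau$. In that case every finite set is nearly tied. Hence $R_n(P_0)$ is the full uniform convergence rate, and our bound applies unless the invariance is imposed as an assumption.

**Example 4 (Rare Cells).** Let $W$ be uniform on $n^2$ cells, let $\tau$ range over the sets of $k=\lfloor n^{3/4}\rfloor$ cells, and let $\psi=1(W\in\tau)-\theta$. Then $\theta_{P_0}(\tau)\equiv k/n^2$. Any $k$ observations are covered by some $\tau$, so $R_n(P_0)\ge k/n-k/n^2$, which has order $n^{-1/4}$. A Gaussian process with the covariance of $E_n\psi$ has expected maximum $O(n^{-3/4}\sqrt{\log n})$. The bound therefore cannot be read off a Gaussian approximation at $P_0$.

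## 3 Inference

**Assumption A1:** The function $\psi(w,\theta,\tau)$ is measurable in $w$ and twice differentiable in $\theta\in[0,1]$. For a constant $A\ge1$ and all $(w,\theta,\tau)$:

(i) $\psi(w,0,\tau)\ge0\ge\psi(w,1,\tau)$;

(ii) $1/A\le-\partial_\theta\psi(w,\theta,\tau)\le1$;

(iii) $|\partial_\theta^2\psi(w,\theta,\tau)|\le A$.

Under A1, $|\psi|\le1$, and both $\theta_P(\tau)$ and its sample analogue $\widehat\theta(\tau)$ exist and are unique. Every moment $\phi(W,\tau)-\theta$ with $0\le\phi\le1$ satisfies A1 with $A=1$. Nothing is assumed about the dependence of $\psi$ on $\tau$.

Maintained sets $S$ are nonempty and finite, of any size. Procedures may depend on $S$ and may be randomized. We write $d_H$ for the Hausdorff distance. Following Imbens and Manski (2004), a confidence set $CS$ has level $1-\alpha$ over a family $\mathcal P$ if

$$\Pr\nolimits_P(\theta\in CS)\ge1-\alpha\quad\text{for all }P\in\mathcal P\text{ and }\theta\in\Theta_S(P).$$

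Its *excess* is $e(CS,I_S(P)):=\sup_{\theta\in CS}\operatorname{dist}(\theta,I_S(P))$, taken to be zero if $CS$ is empty.

### 3.1 The Union of Confidence Intervals

Let $\widehat V(\theta,\tau)$ be the unbiased sample variance of $\psi(W,\theta,\tau)$, and let $\ell:=\log(8/\alpha)$. Define

$$CS_n(\tau):=\left\{\theta\in[0,1]:|E_n\psi(W,\theta,\tau)|\le\sqrt{\frac{2\widehat V(\theta,\tau)\ell}{n}}+\frac{14\ell}{3(n-1)}\right\}.$$

Let $UI_n(S)$ be the convex hull of $\bigcup_{\tau\in S}CS_n(\tau)$.

**Theorem 3.1** *Let Assumption A1 hold, and let $\alpha\in(0,1)$ and $n\ge2$. For every $P$ and every finite $S$,*

$$\Pr\nolimits_P\big(I_S(P)\subset UI_n(S)\big)\ge1-\alpha,\qquad E_P\,d_H\big(UI_n(S),I_S(P)\big)\le C\{R_n(P,S)+1/n\},$$

*where $C$ depends only on $(\alpha,A)$. The second inequality also holds for the convex hull of $\{\widehat\theta(\tau):\tau\in S\}$.*

### 3.2 The Lower Bound

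Let $\Sigma_P(\tau,\tau'):=E_P[\psi(W,\theta_P(\tau),\tau)\psi(W,\theta_P(\tau'),\tau')]$. Fix $P_0$, $n$ and $\varepsilon\in(0,1)$, and write $R:=R_n(P_0)$. The neighborhood $\mathcal N=\mathcal N_{n,\varepsilon}(P_0,S)$ consists of the distributions $P=(1-\lambda)P_0+\lambda Q$, with $0\le\lambda\le\varepsilon$, such that

$$\max_S|\theta_P-\theta_{P_0}|\le\varepsilon R,\qquad \max_{S\times S}|\Sigma_P-\Sigma_{P_0}|\le\varepsilon R,\qquad R_n(P,S)\le(1+\varepsilon)R.$$

These restrictions prevent a lower bound from being obtained by moving to a much noisier distribution.

**Theorem 3.2** *Let Assumption A1 hold and let $\varepsilon\in(0,1)$. There is $c>0$, depending only on $(\varepsilon,A)$, with the following property. For every $P_0$ and $n$ with $R=R_n(P_0)>0$, there is a finite $S\subset\mathcal T$ such that:*

*(i) every set estimator $\widehat I$ satisfies*

$$\sup_{P\in\mathcal N}\Pr\nolimits_P\big(d_H(\widehat I,I_S(P))\ge cR\big)\ge\frac{1-\varepsilon}{2};$$

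*(ii) every confidence set $CS$ of level $1-\alpha$ over $\mathcal N$ satisfies*

$$\sup_{P\in\mathcal N}\Pr\nolimits_P\big(e(CS,I_S(P))\ge cR\big)\ge1-\alpha-\varepsilon.$$

*Both statements also hold with $\Theta_S(P)$ in place of $I_S(P)$.*

**Remark 3.1** The procedures may use knowledge of $P_0$. Each single $\theta_P(\tau)$ can be estimated at rate $n^{-1/2}$, uniformly in $P$. When $R$ is much larger than $n^{-1/2}$, the bound therefore comes entirely from the multiplicity of nuisance values.

**Remark 3.2** The set $S$ depends on $P_0$ and $n$. The theorem does not say that every $S$ is hard. For instance, an endpoint that is a Euclidean norm can be estimated through its square, often more accurately than by plugging in. The theorem shows that, beyond constant factors, such gains cannot hold for all restrictions of $\mathcal T$.

### 3.3 The Efficiency Bound and Uniform Convergence

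Define the worst-case local minimax excess

$$L_n(P_0):=\sup_{S\text{ finite}}\ \inf_{CS}\ \sup_{P\in\mathcal N_{n,\varepsilon}(P_0,S)}E_P\,e(CS,I_S(P)),$$

where the infimum is over confidence sets of level $1-\alpha$ over the neighborhood. Define $\overline L_n$ in the same way, with the family of all distributions in place of the neighborhood.

**Corollary 3.1** *Let Assumption A1 hold, and let $\alpha+\varepsilon<1$ and $n\ge2$. There are $c,C>0$, depending only on $(\alpha,\varepsilon,A)$, such that for every $P_0$*

$$cR_n(P_0)\le L_n(P_0)\le C\{R_n(P_0)+1/n\}.$$

*The same inequalities hold for $\overline L_n$, with $\sup_PR_n(P)$ in place of $R_n(P_0)$.*

The lower bound requires only local coverage of the true parameter. The upper bound is attained by an interval that covers the entire identified set under every distribution. In the sense of the corollary, these stronger guarantees cost only a constant factor and a term of order $1/n$.

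Let $r_n(P):=\sup\{r_n(P,S):S\text{ finite}\}$. For countable $\mathcal T$, $\sqrt n\,r_n(P)$ is the expected sup-norm of the empirical process of the moments. Thus $r_n(P)\to0$ is the Glivenko–Cantelli property, and the Donsker property implies $r_n(P)=O(n^{-1/2})$.

**Corollary 3.2** *Under the conditions of Corollary 3.1,*

$$R_n(P_0)\le r_n(P_0)\le R_n(P_0)+3\sqrt{\log(2n)/n}.$$

*Hence $L_n(P_0)\to0$ if and only if $r_n(P_0)\to0$. If $\theta_{P_0}(\cdot)$ is constant, then $L_n(P_0)=O(n^{-1/2})$ if and only if $r_n(P_0)=O(n^{-1/2})$.*

## 4 The WTP Example Revisited

Let WTP be $U\in[0,1]$. Let the bid $V$ be uniform on $\{j/(m+1):1\le j\le m\}$ and independent of $(U,X)$. We observe $(Y,X,V)$, where $Y=1(U>V)$. The mean of the lower end of the bracket containing $U$ is $mE[Y]/(m+1)$.

Let $\tau(x)=1$ place respondents with covariates $x$ at the top of their bracket, and let $\tau(x)=0$ place them at the bottom. Then

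$$\psi(W,\theta,\tau)=\frac{mY+\tau(X)}{m+1}-\theta.$$

**Proposition 4.1** *Let $\mathcal T$ be a class of measurable indicator functions with finite VC dimension $d\ge2$, and let $n\ge2$. Compute $\overline L_n$ over all distributions generated by this design. Up to factors depending only on $\alpha$, it equals*

$$\frac1{\sqrt n}+\frac1m\min\Big\{1,\sqrt{d/n}\Big\}.$$

For $d\le n$, a number of equally spaced bids of order at least $\sqrt d$ is therefore necessary and sufficient for parametric precision under all finite restrictions of $\mathcal T$.

## 5 Conclusions

For scalar moment models satisfying A1, we have characterized up to constants how precise a sensitivity analysis can be, in the worst case over maintained assumptions. Bounding the two endpoints is then as hard as uniform convergence over nearly tied nuisance values. A union of pointwise intervals attains the bound.

Several questions remain open. Our constants are not sharp, so refinements of the union can still matter in practice. We do not cover overidentified systems or separately estimated nonparametric first steps. The least favorable contaminations are discrete, and smoothness restrictions on $P$ could lower the bound. Finally, the minimax rate for a given $S$ remains to be characterized.

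## 6 Appendix: Mathematical Proofs

Throughout, $\sigma_j$ are independent random signs, and $\gamma$ is the law of a vector $x\in\mathbb R_+^k$ of independent standard exponentials. The vector $\xi$ has independent coordinates with density $e^{-|t|}/2$. It is distributed as $x-x'$ for independent $x,x'\sim\gamma$. Total variation distance is denoted by $TV$.

We use the symmetrization, Lévy, Khintchine and contraction inequalities (Ledoux and Talagrand, 1991), and the Efron–Stein and bounded difference inequalities (Boucheron, Lugosi and Massart, 2013). We also use the following facts.

**(F1)** (Talagrand, 1994; 2021, Chapter 8.) For finite $U\subset\mathbb R^k$, let $\omega(U):=E\max_{z\in U}\langle z,\xi\rangle$. Call a refining sequence of partitions $(\mathcal D_l)_{l\ge0}$ of $U$ admissible if $|\mathcal D_0|=1$ and $|\mathcal D_l|\le2^{2^l}$. Let $D_l(z)$ be the cell containing $z$. Put

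$$\Gamma(U):=\inf\max_{z\in U}\sum_{l\ge0}\big\{2^{l/2}\operatorname{diam}_2D_l(z)+2^l\operatorname{diam}_\infty D_l(z)\big\},$$

with the infimum over admissible sequences. Then $\Gamma(U)/C_0\le\omega(U)\le C_0\Gamma(U)$ for a universal $C_0$. The usual statement has one sequence for each norm; their common refinement, shifted by one level, gives this form.

**(F2)** (Bobkov and Ledoux, 1997.) If $f$ is $s$-Lipschitz for the Euclidean norm, then $\operatorname{Var}_\gamma f\le4s^2$.

**(F3)** (Talagrand's inequality; Boucheron et al., 2013, Chapter 12.) For a finite class of centered functions bounded by one, with variances at most $v$, the variable $Z=\max_f|E_nf|$ satisfies $\Pr\big(Z>C\{EZ+\sqrt{vy/n}+y/n\}\big)\le e^{-y}$ for all $y>0$, with $C$ universal.

**(F4)** By Hölder's inequality, $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$.

For $\kappa>0$, let $K_x$ be the law of independent Poisson counts with means $\kappa x_1,\dots,\kappa x_k$. For a prior $\pi$ on $x$, write $\pi K:=\int K_x\,d\pi(x)$, and let $\nu:=\gamma K$. If $\gamma(B)>0$, let $f_B$ be the density of $\gamma(\cdot\mid B)K$ with respect to $\nu$.

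**Lemma A1:** *For every $q\ge2$ there is $\kappa>0$ such that, for all $k$ and all $B$ with $\gamma(B)>0$,*

$$\|f_B\|_{L^2(\nu)}\le\gamma(B)^{-1/q}.$$

**Proof:** Write $Kf(x):=\int f\,dK_x$. We first show that

$$\|Kf\|_{L^q(\gamma)}\le\|f\|_{L^2(\nu)}. \tag{3}$$

Let $k=1$. Then $\nu(l)=\kappa^l/(1+\kappa)^{l+1}$, so

$$\chi(x)^2:=\sum_{l\ge0}\frac{K_x(l)^2}{\nu(l)}-1\le(1+\kappa)\sum_{l\ge0}\frac{\{x^2\kappa(1+\kappa)\}^l}{(l!)^2}-1\le(1+\kappa)e^{2x\sqrt{\kappa(1+\kappa)}}-1.$$

By dominated convergence, $(q-1)\|\chi\|_q^2\le1$ for small $\kappa$.

Put $\bar f:=\int f\,d\nu$ and $Y:=Kf-\bar f$. Then $E_\gamma Y=0$, and $|Y|\le\chi\,\|f-\bar f\|_2$ by Cauchy–Schwarz. The function $t\mapsto\|\bar f+tY\|_q^2$ has derivative zero at $t=0$. By Hölder's inequality, its second derivative is at most $2(q-1)\|Y\|_q^2$. Hence

$$\|Kf\|_q^2\le\bar f^2+(q-1)\|Y\|_q^2\le\bar f^2+\|f-\bar f\|_2^2=\|f\|_2^2.$$

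Since $q\ge2$, Minkowski's integral inequality extends (3) to all $k$ by induction.

Finally, $\int ff_B\,d\nu=\gamma(B)^{-1}\int_BKf\,d\gamma\le\gamma(B)^{-1/q}\|f\|_2$ for every $f\in L^2(\nu)$. ■

The next lemma is the main step. It confines a random element of $U$ to a much smaller set while barely changing the law of the counts.

**Lemma A2:** *There is a universal $q_0$ and, for each $\beta\in(0,1)$, a constant $C_\beta$ such that the following holds. Let $q\ge q_0$ and take $\kappa$ from Lemma A1. Let $U\subset\mathbb R^k$ be finite, with Euclidean norms at most $s$. Let $z:\mathbb R_+^k\to U$ and $G\subset\mathbb R^k_+$ be Borel. Then there are $U'\subset U$ and a probability measure $\widehat\gamma$ such that:*

*(a) $z(x)\in U'$ for $\widehat\gamma$-almost every $x$;*

*(b) $\widehat\gamma(G^c)\le3\gamma(G^c)$;*

*(c) $TV(\widehat\gamma K,\gamma K)\le\beta$;*

*(d) $\omega(U')\le\omega(U)/20+C_\beta s$.*

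**Proof:** Fix a positive integer $h$ with $2C_0^22^{-h/2}\le1/20$, and set $q_0:=2^{h+2}$. Let $M_l:=2^{2^{l-h}}$, and choose $l_0>h$ with $2M_{l_0}^{-1/2}\le\beta^2$.

By (F1), there is an admissible sequence whose sums are at most $2C_0\omega(U)$. We may assume that $\mathcal D_l$ consists of singletons for $l\ge l_1$, for some $l_1\ge l_0$. Let $\mathcal B_l$ be the inverse image of $\mathcal D_l$ under $z(\cdot)$, with null cells discarded. Let $B_l(x)$ be its cell containing $x$.

*Construction.* Generation $l_0$ consists of $M_{l_0}$ independent draws from $\gamma$, which we call particles. For $l_0<l\le l_1$, each particle $x$ of generation $l-1$ has $M_l/M_{l-1}$ children. They are drawn from $\gamma(\cdot\mid B_{l-1}(x))$, independently given the past. Every particle has marginal law $\gamma$. Define

$$\gamma_l:=\frac1{M_l}\sum_{x\text{ in generation }l}\gamma(\cdot\mid B_l(x)),\qquad\gamma_{l_0-1}:=\gamma.$$

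Because the partitions are nested, $(\gamma_l)$ is a martingale. Let $\widehat\gamma:=\gamma_{l_1}$, and let $U'$ be the set of values $z(x)$ in the last generation. Then (a) holds.

*Proof of (b) and (c).* Let $F_l$ be the density of $\gamma_lK$ with respect to $\nu$. Given the past, $F_l-F_{l-1}$ is the average of the $M_l$ independent elements $f_{B_l(x)}$ of $L^2(\nu)$, each centered at its conditional mean. By Lemma A1 and Jensen's inequality,

$$E\|F_l-F_{l-1}\|_2^2\le\frac1{M_l}\sum_{B\in\mathcal B_l}\gamma(B)\|f_B\|_2^2\le\frac1{M_l}\sum_{B\in\mathcal B_l}\gamma(B)^{1-2/q}\le\frac{|\mathcal B_l|^{2/q}}{M_l}\le M_l^{-1/2}.$$

Martingale increments are orthogonal, so $E\|F_{l_1}-1\|_2^2\le2M_{l_0}^{-1/2}\le\beta^2$. Thus $E\,TV(\widehat\gamma K,\gamma K)\le\beta/2$. Also $E\widehat\gamma(G^c)=\gamma(G^c)$. By Markov's inequality, (c) fails with probability at most $1/2$ and (b) with probability at most $1/3$. Fix a realization satisfying both.

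*Proof of (d).* All descendants of a particle of generation $l$ stay in its cell of $\mathcal B_l$. Hence $U'$ meets at most $M_l$ cells of $\mathcal D_l$, for every $l\ge l_0$.

Take the trivial partition of $U'$ at levels $i<l_0-h$, and the trace of $\mathcal D_{i+h}$ on $U'$ at levels $i\ge l_0-h$. This sequence is admissible, since $M_{i+h}=2^{2^i}$. It gives

$$\Gamma(U')\le2^{l_0-h+2}s+2^{-h/2}\cdot2C_0\omega(U).$$

Now (d) follows from (F1). ■

**PROOF OF THEOREM 3.1:** Maurer and Pontil (2009, Theorem 4) prove the following for i.i.d. variables in $[0,1]$. With probability at least $1-\delta$, the mean exceeds the sample mean by at most $\sqrt{2\widehat V\log(2/\delta)/n}+7\log(2/\delta)/\{3(n-1)\}$. Applying this to $(1\pm\psi)/2$ with $\delta=\alpha/4$ gives $\Pr_P(\theta_P(\tau)\in CS_n(\tau))\ge1-\alpha/2$. Using this at the two endpoints of $I_S(P)$ proves coverage.

Let $t:=R_n(P,S)+1/n$ and $u(w,\tau):=\psi(w,\theta_P(\tau),\tau)$. We may assume $n\ge16A^2\ell$, since otherwise the second inequality is trivial. By (2), every finite $S'\subset S$ satisfies

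$$r_n(P,S')\le\max\{R_n(P,S),\ \text{length of }I_{S'}(P)\}. \tag{4}$$

Fix $\tau\in S$ and put $s^2:=E_Pu^2/n$. Then $E(E_nu)^4\le3s^4+s^2/n^2$. If $s\ge1/n$, (F4) gives $s\le2E|E_nu|\le2R_n(P,S)$. So $s\le2t$ in all cases.

Let $\bar\theta:=\max_S\theta_P$ and $S_j:=\{\tau\in S:jt\le\bar\theta-\theta_P(\tau)<(j+1)t\}$ for $j\ge0$. For nonempty $S_j$, define

$$Z_j:=\max_{S_j}|E_nu|+\max_{S_j}|(E_n-E_P)u^2|.$$

By (4), symmetrization and contraction, $EZ_j\le17t$. Hence (F3) gives $\Pr(Z_j>Ct(1+y))\le2e^{-y}$.

Take $\tau\in S_j$ and $\theta\in CS_n(\tau)$, and put $\Delta:=|\theta-\theta_P(\tau)|$. Since $\widehat V\le2E_n\psi^2$, A1(ii) gives

$$\Delta/A\le|E_nu|+2\sqrt{\ell/n}\,\big(\sqrt{E_nu^2}+\Delta\big)+10\ell/n.$$

Here $2\sqrt{\ell/n}\le1/(2A)$ and $\sqrt{E_nu^2/n}\le2t+\sqrt{Z_j/n}\le3t+Z_j$. Thus $\Delta\le C(t+Z_j)$.

Each $CS_n(\tau)$ contains $\widehat\theta(\tau)$. So the upper endpoint of either estimated interval differs from $\bar\theta$ by at most

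$$\sum_{j\ge0}\{C(t+Z_j)-jt\}_+.$$

By the exponential tail bound, this has expectation at most $Ct$. The lower endpoint is treated in the same way. ■

**PROOF OF THEOREM 3.2:** Write $\bar\theta_S(P):=\max_S\theta_P$. We construct a set $S$, a number $t$, and priors $\Pi_0,\Pi_1$ on $\mathcal N$ such that

$$\bar\theta_S\le t\ \ \Pi_0\text{-a.s.},\qquad\bar\theta_S\ge t+2cR\ \ \Pi_1\text{-a.s.},\qquad TV\Big(\int P^nd\Pi_0,\int P^nd\Pi_1\Big)\le\varepsilon, \tag{5}$$

or such that the mirror statement holds for the lower endpoint.

This suffices. For (i), consider the test that selects $\Pi_1$ when $\sup\widehat I\ge t+cR$. Its two error probabilities sum to at least $1-\varepsilon$, and each error implies $|\sup\widehat I-\bar\theta_S|\ge cR$. For (ii), coverage of $\bar\theta_S(P)\in\Theta_S(P)$ implies $\sup CS\ge t+2cR$ with probability at least $1-\alpha$ under $\Pi_1$. The same event has probability at least $1-\alpha-\varepsilon$ under $\Pi_0$.

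*Step 1: Notation and constants.* Choose a nearly tied set $\mathcal T'$ with $r:=r_n(P_0,\mathcal T')\ge R/2$. From now on $\tau\in\mathcal T'$, and $\|\cdot\|$ is the maximum norm over $\mathcal T'$ or $\mathcal T'\times\mathcal T'$. Put $\theta_0:=\theta_{P_0}$ and

$$u(w,\tau):=\psi(w,\theta_0(\tau),\tau),\qquad v(w,\tau,\tau'):=u(w,\tau)u(w,\tau')-\Sigma_{P_0}(\tau,\tau').$$

Let $\mu(\tau):=-E_{P_0}\partial_\theta\psi(W,\theta_0(\tau),\tau)\in[1/A,1]$.

Set $\beta:=\varepsilon/1000$ and $a:=\beta\varepsilon/16$. Choose $q\ge q_0$ with $300^{2/q}-1\le\beta^2$, and take $\kappa$ from Lemma A1. One more constant, $\eta\in(0,1/4]$, is chosen last. All $O(\cdot)$ constants and all smallness requirements on $\eta$ depend only on $(\varepsilon,A)$.

Let $P=(1-\lambda)P_0+\lambda Q$. By the mean value theorem, $\theta_P-\theta_0=E_Pu/\tilde\mu$ for some $\tilde\mu(\tau)\in[1/A,1]$. Since $|E_Pu|\le\lambda$, A1 gives $|\tilde\mu-\mu|\le\lambda+A^2\lambda$. Therefore, for each $\tau$,

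$$|E_Pu|\le|\theta_P-\theta_0|\le A|E_Pu|,\qquad|\theta_P-\theta_0-E_Pu/\mu|\le2A^4\lambda|E_Pu|. \tag{6}$$

Define $g(P):=E_P\|(E_n-E_P)u\|$. By A1(ii),

$$\|\Sigma_P-\Sigma_{P_0}\|\le\|E_Pv\|+2\|\theta_P-\theta_0\|,\qquad r_n(P,\mathcal T')\le g(P)+2\|\theta_P-\theta_0\|.$$

Hence $P\in\mathcal N$, for every $S\subset\mathcal T'$, provided that

$$\lambda\le\varepsilon,\qquad\|E_Pu\|+\|E_Pv\|\le\frac{\varepsilon r}{4A},\qquad g(P)\le(1+\varepsilon/2)r. \tag{7}$$

We need two more bounds. Let $W_1,\dots,W_n$ be i.i.d. from $P_0$. For each $\tau$, symmetrization, Khintchine's inequality and $|u|\le1$ give

$$nr\ge\frac1{2\sqrt2}E\Big(\sum_ju(W_j,\tau)^2\Big)^{1/2}\ge\frac{\sqrt n\,\Sigma_{P_0}(\tau,\tau)}{2\sqrt2}.$$

So $\|\Sigma_{P_0}\|\le2\sqrt{2n}\,r$.

Next, let $w_1,\dots,w_k$ be fixed, with $k\le n$, and let $\zeta_j$ be independent symmetric variables with variance at most two. Write $uu'=\{(u+u')/2\}^2-\{(u-u')/2\}^2$, and apply contraction conditionally on the $|\zeta_j|$. Together with the bound on $\|\Sigma_{P_0}\|$, this gives

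$$E\Big\|\sum_j\zeta_jv(w_j)\Big\|\le8E\Big\|\sum_j\zeta_ju(w_j)\Big\|+4nr. \tag{8}$$

*Step 2: One influential observation.* Suppose that $b:=\|u(w)\|>anr$ for some $w$. Let $\lambda:=\eta ar/b\le\eta/n$ and $P_1:=(1-\lambda)P_0+\lambda\delta_w$. Then

$$\|E_{P_1}u\|=\eta ar,\qquad\|E_{P_1}v\|\le\lambda(b+\|\Sigma_{P_0}\|)\le4\eta r,\qquad g(P_1)\le r+2\eta ar.$$

The last bound uses that a sum of at most $n$ independent copies of $u(W)$ under $P_0$ has expected norm at most $nr$. Thus (7) holds for small $\eta$.

Also $TV(P_0^n,P_1^n)\le\eta$. By (6), $|\theta_{P_1}(\tau)-\theta_0(\tau)|\ge\eta ar$ for some $\tau$. This gives (5) with $S=\{\tau\}$ and two point masses. From now on assume $\|u(w)\|\le anr$ for all $w$.

*Step 3: Choice of a subsample.* Let $\rho_k:=E_\xi\|\sum_{j\le k}\xi_ju(W_j)\|$, with $\rho_0:=0$. Since $E|\xi_j|=1$, Jensen's inequality and symmetrization give $E\rho_n\ge nr/2$.

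Let $\rho_n^{(j)}$ be $\rho_n$ with the $j$th term removed. Then $0\le\rho_n-\rho_n^{(j)}\le anr$. The triangle inequality gives $(n-1)\rho_n\le\sum_j\rho_n^{(j)}$, so $\sum_j(\rho_n-\rho_n^{(j)})\le\rho_n$. The Efron–Stein inequality yields $\operatorname{Var}\rho_n\le anr\,E\rho_n$. Hence

$$\Pr(\rho_n<nr/4)\le8a<1/2.$$

By symmetrization, Lévy's inequality, (8) and $E\|\sum_j\sigma_ju(W_j)\|\le2nr$,

$$E\max_{k\le n}\Big\{\Big\|\sum_{j\le k}u(W_j)\Big\|+\Big\|\sum_{j\le k}v(W_j)\Big\|\Big\}\le88nr.$$

So there is a realization $w_1,\dots,w_n$ for which $\rho_n\ge nr/4$ and this maximum is at most $176nr$. Let $k$ be the first index with $\rho_k\ge anr$. Writing $u_j:=u(w_j)$ and $v_j:=v(w_j)$, we have

$$anr\le\rho_k\le2anr,\qquad\Big\|\sum_{j\le k}u_j\Big\|+\Big\|\sum_{j\le k}v_j\Big\|\le176nr. \tag{9}$$

*Step 4: A family of distributions near $P_0$.* For $x\in\mathbb R_+^k$, define

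$$P_x:=\frac1{H(x)}\Big(P_0+\frac\eta n\sum_{j\le k}x_j\delta_{w_j}\Big),\qquad H(x):=1+\frac\eta n\sum_{j\le k}x_j.$$

By Jensen's inequality, replacing $x_j-1$ by $\xi_j$ cannot decrease an expected norm. So (8) and (9) give

$$E_\gamma\Big\{\Big\|\sum_jx_ju_j\Big\|+\Big\|\sum_jx_jv_j\Big\|\Big\}\le200nr. \tag{10}$$

We next bound $g(P_x)$. Label each observation by the component of $P_x$ that generated it. Those from $P_0$ contribute at most $nr$ to $ng(P_x)$. Let $Y_i:=u_j$ if observation $i$ has label $j$, and $Y_i:=0$ if it comes from $P_0$. By symmetrization,

$$ng(P_x)\le nr+2E\Big\|\sum_{i\le n}\sigma_iY_i\Big\|.$$

The last expectation is nondecreasing in the number of terms, and a Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. Replacing $n$ by such a variable therefore loses at most a factor of two.

After this replacement, the coefficients of $u_1,\dots,u_k$ are independent and symmetric. The absolute value of the $j$th is stochastically dominated by a Poisson variable $N_j$ with mean $2\eta x_j$. Since $E_\sigma\|\sum_j\sigma_jt_ju_j\|$ is nondecreasing in each $|t_j|$,

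$$ng(P_x)\le nr+4E\Big[\Big\|\sum_j\sigma_jN_ju_j\Big\|\ \Big|\ x\Big].$$

Under $x\sim\gamma$, the $N_j$ are independent, and $\Pr(N_j\ge l)=\{2\eta/(1+2\eta)\}^l\le e^{-l}$ for integers $l\ge0$. They are thus stochastically dominated by the $|\xi_j|$, and

$$E_\gamma\{g(P_x)-r\}_+\le4\rho_k/n\le8ar. \tag{11}$$

Let $G$ be the set of $x$ such that

$$\sum_jx_j\le n/\beta,\qquad\Big\|\sum_jx_ju_j\Big\|+\Big\|\sum_jx_jv_j\Big\|\le200nr/\beta,\qquad g(P_x)\le(1+\varepsilon/2)r.$$

By (10), (11) and Markov's inequality, $\gamma(G^c)\le3\beta$. On $G$, the contamination weight is $1-1/H(x)=O(\eta)$, and $\|E_{P_x}u\|+\|E_{P_x}v\|=O(\eta r)$. So (7) holds on $G$ for small $\eta$.

Define

$$z_\tau:=\big(u_j(\tau)/\mu(\tau)\big)_{j\le k},\qquad X_\tau(x):=\langle z_\tau,x-\mathbf 1\rangle,\qquad\vartheta(\tau):=\theta_0(\tau)+\frac\eta n\langle z_\tau,\mathbf 1\rangle.$$

By (6), uniformly in $x\in G$ and $\tau$,

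$$\theta_{P_x}(\tau)=\vartheta(\tau)+\frac\eta nX_\tau(x)+O(\eta^2r). \tag{12}$$

Let $\rho:=E\max_\tau|\langle z_\tau,\xi\rangle|$ and $s:=\max_\tau|z_\tau|_2$. Since $\mu\le1$, we have $\rho\ge\rho_k\ge anr$.

*Step 5: Reduction to Poisson counts.* Put $\Lambda:=\kappa/\eta$. Given counts with law $K_x$, take the corresponding numbers of copies of $w_1,\dots,w_k$. Add an independent Poisson number, with mean $\Lambda n$, of draws from $P_0$. The result is a Poisson process with intensity $\Lambda nH(x)P_x$.

Order its points at random and keep the first $n$. Given that there are at least $n$ points, their law is $P_x^n$. By Chebyshev's inequality, there are fewer with probability at most $\Lambda/(\Lambda-1)^2$, which is at most $\beta$ for small $\eta$. This construction does not use $x$. Hence, for any priors $\pi_0,\pi_1$ on $x$,

$$TV\Big(\int P_x^nd\pi_0,\int P_x^nd\pi_1\Big)\le TV(\pi_0K,\pi_1K)+2\beta. \tag{13}$$

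*Step 6: The case $s>\eta^{2/3}\rho$.* Take $\tau$ with $|z_\tau|_2=s$, and let $S:=\{\tau\}$. Under $\gamma$, $X_\tau$ has mean zero, variance $s^2$, and fourth moment at most $9s^4$. By (F4), $E(X_\tau)_+=E(X_\tau)_-\ge s/6$. Cauchy–Schwarz then gives $\gamma(\pm X_\tau\ge s/12)\ge1/144$.

The sets $B_\pm:=G\cap\{\pm X_\tau\ge s/12\}$ therefore have probability at least $1/300$. Take $\pi_0:=\gamma(\cdot\mid B_-)$ and $\pi_1:=\gamma(\cdot\mid B_+)$. By Lemma A1 and the choice of $q$, $\|f_{B_\pm}-1\|_2\le\beta$. So the right side of (13) is at most $3\beta$.

By (12), the values of $\theta_{P_x}(\tau)$ on the two sets are separated by at least

$$\frac{\eta s}{6n}-O(\eta^2r)\ge\frac{\eta^{5/3}ar}{12}$$

for small $\eta$. This gives (5).

*Step 7: The case $s\le\eta^{2/3}\rho$.* We have

$$\rho\le2E\max_\tau|X_\tau|\le2E\max_\tau(X_\tau)_++2E\max_\tau(X_\tau)_-.$$

Suppose that $E\max_\tau(X_\tau)_+\ge\rho/4$. Otherwise the argument below, applied to $-z_\tau$, gives the mirror statement of (5).

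Since $\mathcal T'$ is nearly tied, (9) shows that $\vartheta$ ranges over an interval of length $O(r)$. Partition $\mathcal T'$ into $J=O(1/\eta)$ nonempty classes, on each of which $\vartheta$ varies by at most $\eta\rho/(100n)$. Let $X_i^*$ be the maximum of $X_\tau$ over class $i$. Then $EX_i^*\ge0$, and $\operatorname{Var}X_i^*\le4s^2$ by (F2). Hence

$$\rho/4\le\max_iEX_i^*+2s\sqrt J\le\max_iEX_i^*+O(\eta^{1/6})\rho.$$

Fix a class $i$ attaining the maximum. For small $\eta$, Chebyshev's inequality shows that $G_1:=G\cap\{X_i^*\ge\rho/5\}$ satisfies $\gamma(G_1^c)\le4\beta$.

Let $U$ be the set of vectors $z_\tau$ in this class. Let $z(x)$ maximize $\langle z,x-\mathbf 1\rangle$ over $U$, with ties broken in a fixed order. Apply Lemma A2 to $U$, $z(\cdot)$ and $G_1$, obtaining $U'$ and $\widehat\gamma$. Let $S$ consist of the $\tau$ in the class with $z_\tau\in U'$.

By (a), $\max_SX_\tau=X_i^*$ holds $\widehat\gamma$-almost surely. By (b), $\widehat\gamma(G_1^c)\le12\beta$. Under $\pi_1:=\widehat\gamma(\cdot\mid G_1)$, we therefore have

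$$\max_SX_\tau\ge\rho/5\quad\text{almost surely.}$$

Under $\gamma$, Jensen's inequality and (d) give

$$E_\gamma\max_SX_\tau\le\omega(U')\le\rho/20+C_\beta\eta^{2/3}\rho.$$

By (F2), for small $\eta$ the set $G_0:=G\cap\{\max_SX_\tau\le\rho/10\}$ satisfies $\gamma(G_0^c)\le4\beta$. Let $\pi_0:=\gamma(\cdot\mid G_0)$.

Both priors are concentrated on $G$, so they induce priors on $\mathcal N$. By (c), the right side of (13) is at most $4\beta+\beta+12\beta+2\beta\le\varepsilon$. By (12), the values of $\bar\theta_S(P_x)$ under the two priors are separated by at least

$$\frac{\eta\rho}{n}\Big(\frac15-\frac1{10}-\frac1{100}\Big)-O(\eta^2r)\ge\frac{\eta ar}{20}$$

for small $\eta$.

Now fix $\eta$ satisfying all the requirements above. Since $r\ge R/2$, (5) or its mirror statement holds in every case with $c:=\eta^{5/3}a/80$. ■

**PROOF OF COROLLARY 3.1:** Theorem 3.2(ii) gives both lower bounds, because a set that is valid over all distributions is valid over $\mathcal N$. Theorem 3.1 gives the upper bounds, because $e\le d_H$ and $R_n(P,S)\le2R_n(P_0)$ on $\mathcal N$. ■

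**PROOF OF COROLLARY 3.2:** The first inequality follows from (2). For the second, let $t:=R_n(P_0)+n^{-1/2}$. Partition a finite $S$ into at most $\sqrt n+1$ classes, on each of which $\theta_{P_0}$ varies by at most $t$.

By (4), the maximal absolute sample moment over each class has mean at most $t$. By the bounded difference inequality, it is sub-Gaussian around its mean with variance factor $1/n$. Hence

$$r_n(P_0,S)\le t+\sqrt{2\log(\sqrt n+1)/n}\le R_n(P_0)+3\sqrt{\log(2n)/n}.$$

If $\theta_{P_0}$ is constant, then $R_n(P_0)=r_n(P_0)$. The two equivalences now follow from Corollary 3.1. ■

**PROOF OF PROPOSITION 4.1:** The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) gives

$$r_n(P)\le n^{-1/2}+Cm^{-1}\min\{1,\sqrt{d/n}\}.$$

The upper bound follows from Theorem 3.1.

For the first term of the lower bound, take $S$ to be a singleton, and let $U\in\{0,1\}$ be independent of $X$. Then $Y=U$. Comparing $E[U]=1/2$ with $E[U]=1/2+c/\sqrt n$, for small $c$, gives a bound of order $n^{-1/2}$ by the argument following (5).

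For the second term, take $U\equiv0$. Then $\theta_P(\tau)=E_P\tau(X)/(m+1)$, and $V$ is pure randomization. Let $X$ be uniform on $d':=\lfloor d/2\rfloor$ pairs of points of a shattered set. For each way of selecting one point from every pair, choose a $\tau$ whose trace on these points is that selection. All these $\tau$ have mean $1/2$.

Let $\Delta_i$ be the difference of the two sample counts in pair $i$. Then

$$\max_\tau|E_n\tau(X)-1/2|=\frac1{2n}\sum_i|\Delta_i|.$$

With $y:=n/d'$, we have $E\Delta_i^2=y$ and $E\Delta_i^4\le3y^2+y$. By (F4), $E|\Delta_i|\ge\frac12\min\{y,\sqrt y\}$. So the moment $\tau(X)-\theta$ has $R_n\ge\frac14\min\{1,\sqrt{d'/n}\}$. Apply Theorem 3.2(ii) to this moment with $\varepsilon=(1-\alpha)/2$, and divide by $m+1$. ■
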